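# An asymptotically exact DCCA test of independence for a class of non-linear long-range dependent time-series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blythe [1] proposed a test for power-law cross-correlation based on a central limit theorem for the DCCA correlation coefficients of two independent linear time-series. That theorem restricts the number of windows, and he conjectured that linearity could be relaxed. In this paper we prove the theorem for a class of independent, stationary, non-linear series with finite variance. It holds for any fixed number of window sizes which tend to infinity more slowly than the sample size. The class contains the increments of all Hermite processes, and every non-constant square-integrable function of a Gaussian series whose spectral density is bounded apart from a power-law pole at zero. If one series is linear with such a spectrum, a conditional version holds for an arbitrary independent second series. For linear series assumed only to have power-law autocovariances, as in [1], the theorem holds throughout the class if and only if the Hurst exponents sum to less than $3/2$. We also obtain asymptotically exact $p$-values when the exponents are unknown.

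## 1 Introduction

Two strongly autocorrelated signals can appear to move together even when they are unrelated. This matters in finance, geophysics and neuroscience, where Detrended Cross-Correlation Analysis (DCCA) [2] and its correlation coefficient [3] are widely used to measure interactions across time-scales. Podobnik et al. [4] obtained critical values for single coefficients by simulation. Blythe [1] replaced these by a joint Gaussian approximation under independence, and the resulting test was developed further in [5]. This paper studies when that approximation is valid.

### 1.1 Review of DCCA and the null hypothesis

We observe $Y_1,Y_2$ at times $1,\dots,N$ and form $X_j(t)=\sum_{s=1}^tY_j(s)$. Fix a degree $d\ge1$. Split $\{1,\dots,n[N/n]\}$ into consecutive windows of length $n$. Let $Q_n$ be the orthogonal projection of $\mathbb R^N$ which subtracts the least-squares polynomial of degree $d$ in each window and sets the leftover coordinates to zero. Then

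$$F^2_{X_1,X_2}(n)=\frac{\langle Q_nX_1,Q_nX_2\rangle}{n[N/n]},\qquad \rho_{DCCA}(n)=\frac{\langle Q_nX_1,Q_nX_2\rangle}{\|Q_nX_1\|\,\|Q_nX_2\|},$$

with $0/0=0$. Polynomial trends of degree at most $d$ in $X_j$ have no effect, so we omit them.

Fix $r$. We call window sizes $n_1\le\dots\le n_r$, depending on $N$, *admissible* if $n_1\to\infty$ and $N/n_r\to\infty$. Our object is the law of

$$R_N=\Big(\sqrt{[N/n_i]}\;\rho_{DCCA}(n_i)\Big)_{i\le r}$$

when $Y_1$ and $Y_2$ are independent, with Hurst exponents $H$ and $G$.

#### 1.1.1 Problems with the available theory

Building on Bardet and Kammoun [6], Blythe obtains asymptotic normality of $R_N$ for fractional Gaussian noise. His Proposition D.9 extends this to linear series with regularly varying autocovariances and $H,G\in[1/2,1)$. The argument approximates $X_j$ by fractional Brownian motion (fBm) window by window. It needs maximal and Hölder bounds, and

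$$N=o\big(n^{1+(1-\max(H,G))(1-\delta)}\big)\quad\text{for some }\delta\in(0,1).$$

For $H=0.9$ this allows fewer than $N^{1/11}$ windows. Appendix A of [1] conjectures that a restricted form of non-linearity can be permitted.

The later work known to us leaves this open. Prass and Pumi [7] give moments and laws of large numbers for general stationary series. The closest distributional result is due to Gannaz [8], who uses the theory of [9] to prove asymptotic normality of *wavelet* correlations. She allows dependent and integrated series, but requires linearity, fourth moments and a rate for the spectral density at zero. Betken and Dehling [10] treat some subordinated Gaussian series, using distance covariance without detrending or growing scales.

Non-linearity is a real obstacle to these approaches. Partial sums may converge to a non-Gaussian Hermite process [11], so approximation by fBm is unavailable. Moreover, the wavelet analogue of $F^2_{X_1,X_1}$ can then have a Rosenblatt limit, at a slower rate [12].

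#### 1.1.2 Proposed solutions

We give the two series different roles. Detrending cancels the spectral pole of the first series, which bounds its residual covariance in operator norm. By independence, the residuals of the second series can then be replaced by *any* approximation which is close in mean square. No rate is needed, however many windows there are. We choose an approximation which turns the numerator of $\rho_{DCCA}$ into a martingale. Its conditional variance is identified by applying a law of large numbers to each series in turn.

Several ingredients are classical. Cancellation of a pole by vanishing moments underlies the wavelet results [8, 9]. A related cancellation is used by Robinson and Hidalgo [13] in regression with long-range dependent errors. Martingale approximation goes back to Gordin and McLeish; see [14].

## 2 Method

This section describes the results. The assumptions are formalised in Appendix A, and the theorems are stated and proved in Appendix C.

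### 2.1 The null distribution of the correlation coefficients

Let $\Sigma_H$ be the covariance matrix of standard fBm at times $1,\dots,N$. Let $\pi_d$ be the kernel of the projection of $L^2[0,1]$ onto polynomials of degree at most $d$. Put

$$\Gamma_H^{ij}=\frac{Q_{n_i}\Sigma_HQ_{n_j}}{(n_in_j)^{H+1/2}},\qquad \mu(H)=\frac12\int_0^1\!\!\int_0^1\pi_d(x,y)|x-y|^{2H}dx\,dy,$$

$$\Lambda_{ij}=\frac{\sqrt{n_in_j}}N\operatorname{tr}\big(\Gamma_H^{ij}\Gamma_G^{ji}\big),\qquad \Theta_N(H,G)=\frac{\Lambda}{\mu(H)\mu(G)}.$$

This is the fBm covariance used in [1], before passage to the limit. We keep the index $N$ because the ratios $n_i/n_j$ are unrestricted. Writing $\operatorname{dist}$ for the Lévy–Prokhorov distance, the central limit theorem reads

$$\operatorname{dist}\big(\mathcal L(R_N),\ \mathcal N(0,\Theta_N(H,G))\big)\to0.\tag{1}$$

**Our main result, Theorem C.2,** proves (1) for independent stationary series with finite variance, for all $H,G\in(0,1)$ and all admissible window sizes. It assumes the following.

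- In both series, block sums have regularly varying variance (V). Their normalised squares are uniformly integrable and decorrelate for distant blocks (E).
- The spectral density of $Y_1$ is regularly varying at zero and bounded elsewhere (S).
- Either $Y_1$ is linear, or block sums of $Y_2$ are asymptotically unpredictable from the remote past (P).

### 2.2 An arbitrary second series

Put $u_i=Q_{n_i}X_2/\|Q_{n_i}X_2\|$ and

$$\Theta_N(H\mid Y_2)_{ij}=\langle u_i,\Gamma_H^{ij}u_j\rangle/\mu(H).$$

If $Y_1$ is linear and satisfies (S), the law of $R_N$ given $Y_2$ is asymptotically $\mathcal N(0,\Theta_N(H\mid Y_2))$. This holds uniformly over all values of $Y_2$ with non-zero residuals (Theorem C.1). The independent series $Y_2$ may therefore be non-stationary or have no moments.

### 2.3 The threshold for power-law autocovariances

Theorem C.3 settles the linear class of [1], in which no spectral condition is imposed. If $H+G<3/2$, then (1) holds for all admissible window sizes, with no further assumption. If $H+G\ge3/2$, then for every admissible choice there is a Gaussian pair in the class for which (1) fails.

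These counterexamples have increment variances of the same order as fBm, and so obey the same maximal and Hölder bounds. Proposition D.9 of [1] therefore needs an additional hypothesis in this range. By Theorem C.2, condition (S) for one of the two series suffices.

### 2.4 The test-statistic and its $p$-value

Blythe handles unknown exponents by a conservative worst-case covariance. We instead substitute estimates, as suggested for wavelets in [8]. Let

$$\widehat H=\tfrac12\log_2\big(F^2_{X_1,X_1}(2n_1)/F^2_{X_1,X_1}(n_1)\big),$$

replaced by $1/2$ if it is undefined or outside $(0,1)$. Define $\widehat G$ likewise, and set $\widehat\Theta=\Theta_N(\widehat H,\widehat G)$.

For $1\le\kappa\le r$, let $\mathcal T_\kappa(z)$ be the maximum of the $\kappa$-th largest coordinates of $z$ and of $-z$. This is the statistic of [1], allowed to take negative values. With $z_i=R_{N,i}/\widehat\Theta_{ii}^{1/2}$, define

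$$\hat p=\Pr\nolimits_\zeta\big(\mathcal T_\kappa(\zeta)\ge\mathcal T_\kappa(z)\big),$$

where $\zeta$ is centred Gaussian with covariance the correlation matrix of $\widehat\Theta$. Under the hypotheses of Theorem C.2 or C.3(a), $\hat p$ is asymptotically uniform (Proposition C.4). For $H,G>1/2$, Proposition C.5 gives the sharp condition on the windows under which (1) survives additive noises with bounded spectra and arbitrary mutual dependence.

## 3 Examples

The following claims are proved in Proposition B.5 and Appendix D.

### 3.1 Series which can play either role

**(a)** A linear series with (S) satisfies (V) and (E).

**(b)** Let $\xi$ be a stationary standard Gaussian series. Suppose its spectral density is bounded outside each neighbourhood of zero and is asymptotic to $c|\lambda|^{\alpha-1}$ at zero, with $c>0$ and $0<\alpha<1$. Let $Y=\varphi(\xi)$ be centred, with finite positive variance and Hermite rank $q$. Then (V), (E), (S) and (P) hold with $H=\max(1-q\alpha/2,\,1/2)$.

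**(c)** The increments of a Hermite process of any order satisfy all four conditions.

### 3.2 Further choices for the second series

**(d)** Let $Y(t)=\Phi((\varepsilon_{t+k})_{k\in\mathbb Z})$, with $\varepsilon_k$ i.i.d., satisfy (V) and have a moment of order $p>2$. Following Wu [15], let $\delta_k$ be the $L^p$ norm of the change in $Y(k)$ when $\varepsilon_0$ is resampled. Then (E) and (P) hold in each of two cases:

- $H>1/2$ and $\delta_k=O(\|X(|k|)\|_2\,|k|^{-3/2})$;
- $\sum_k\delta_k<\infty$ and $\liminf\mathbb EX(n)^2/n>0$.

**(e)** A strongly mixing series with (V) satisfies (E) and (P) if the variables $X(n)^2/\mathbb EX(n)^2$ are uniformly integrable.

After exchanging the series if necessary, (1) thus holds for every independent pair with one member in (a)–(c) and the other in (a)–(e).

## 4 Conclusion

Under the stated conditions, the fBm null distribution of the DCCA correlation coefficients is valid for all admissible window sizes, including for series whose partial sums are not asymptotically Gaussian. This confirms Blythe's conjecture on non-linearity. We do not claim that (E) and (P) are necessary. Rates of convergence, a growing number of scales and finite-sample performance are left for further work.

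# Appendices

## A Model assumptions and notation

Unless stated otherwise, a series $Y$ is strictly stationary and centred, with finite variance and autocovariance $\gamma$. It is *linear* if $Y(t)=\sum_{k\in\mathbb Z}c_{t-k}\varepsilon_k$, where $\sum c_k^2<\infty$ and the $\varepsilon_k$ are i.i.d. with mean zero and variance one. Write

$$\sigma^2(n)=\mathbb EX(n)^2,\qquad Z_n(t)=\big(Y(t+1)+\dots+Y(t+n)\big)/\sigma(n).$$

For a filtration $(\mathcal F_t)_{t\in\mathbb Z}$, let $\Pi_{t,h}=\mathbb E(\cdot\mid\mathcal F_{t+h})-\mathbb E(\cdot\mid\mathcal F_{t-h})$. This is an orthogonal projection whose range grows with the interval $[t-h,t+h]$. Our conditions, with $H\in(0,1)$, are:

- **(V)** $\sigma^2(n)$ is regularly varying with index $2H$.
- **(E)** The variables $Z_n(0)^2$ are uniformly integrable. For each $K$, $\operatorname{cov}(Z_n(0)^2\wedge K,\,Z_n(h)^2\wedge K)\to0$ as $n\to\infty$ and $h/n\to\infty$.
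- **(S)** $\gamma(t)=\int_{-\pi}^\pi e^{\mathrm it\lambda}f(\lambda)d\lambda$, where $f$ is even, regularly varying at zero with index $1-2H$, and bounded outside each neighbourhood of zero.
- **(P)** For some filtration, $\sup_t\|Z_n(t)-\Pi_{t,h}Z_n(t)\|_2\to0$ as $n\to\infty$ and $h/n\to\infty$.

For the natural filtration, (P) says that $\mathbb E(Z_n(h)\mid Y(s),s\le0)\to0$ in $L^2$. The model of [1] consists of linear series with

- **(A)** $\gamma(t)=L(t)t^{2H-2}$ for large $t$, where $H\in[1/2,1)$ and $L>0$ is slowly varying.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for $L^p$ norms. The map $\tau_K$ clips to $[-K,K]$. The normalised residual vector is $e_n=Q_nX/\sigma(n)$. For $Y_1$ and $Y_2$ at scale $n_i$ it is denoted by $x_i$ and $y_i$. A superscript $\circ$ indicates the same object for standard fBm with the same exponent.

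We use the uniform convergence theorem, Potter's bounds and Karamata's theorem [16, §1.5]. In particular, (V) gives

$$\sup_{0\le u\le Kn}|\sigma(u)/\sigma(n)-(u/n)^H|\to0.\tag{2}$$

In proving limits we may pass to subsequences. We therefore assume that each pair $n_i\le n_j$ is either *comparable* ($n_j/n_i$ bounded) or *separated* ($n_i/n_j\to0$).

## B Derivation of covariance estimates

**Proposition B.1.** *Under (V), $\mathbb Ee_n(t)^2$ is bounded uniformly in $n$ and $t$. Under (V) and (E), the variables $e_n(t)^2$ are uniformly integrable. If (P) also holds, then*

$$\eta_m:=\limsup_{n\to\infty}\sup_t\|e_n(t)-\Pi_{t,mn}\tau_m(e_n(t))\|_2\to0\quad\text{as }m\to\infty.$$

*Proof.* Let $P_n$ be the polynomial projection in one window. The normalised Gram matrices of the functions $(t/n)^a$, $0\le a\le d$, have an invertible limit. Hence $nP_n(s,t)-\pi_d(s/n,t/n)\to0$ uniformly. Since $P_n$ fixes constants, in each window

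$$e_n(t)=\sum_sP_n(t,s)\frac{X(t)-X(s)}{\sigma(n)},\qquad|P_n(t,s)|\le C/n.\tag{3}$$

The first two claims follow from (2) and Jensen's inequality.

For the third, increments in (3) of length at most $\sqrt n$ contribute $o(1)$ in $L^2$. To the others we apply (P) with $h=(m-1)n$; the corresponding intervals lie in $[t-mn,t+mn]$. Inserting $\tau_m$ costs at most $\|e_n(t)-\tau_m(e_n(t))\|_2$, which tends to zero uniformly as $m\to\infty$. ∎

**Proposition B.2.** *Assume (V) and (E). Fix $K$, and let $n\le n'\le Kn$, $n\to\infty$ and $\ell/n\to\infty$. Consider matrices $A$ supported on $I\times I$, for an interval $I$ of length at most $\ell$, with $|A(s,t)|\le(K/n)\mathbf 1\{|s-t|\le Kn\}$. Uniformly over these,*

$$\mathbb E\big|\langle e_n,Ae_{n'}\rangle-\mathbb E\langle e_n^\circ,Ae_{n'}^\circ\rangle\big|=o(\ell).$$

*Moreover, $\|e_n\|^2/N\to\mu(H)$ in $L^1$ whenever $n\to\infty$ and $N/n\to\infty$.*

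*Proof.* The row and column sums of $W=Q_nAQ_{n'}$ vanish, so

$$\langle X,WX\rangle=-\tfrac12\sum_{s\ne t}W(s,t)(X(s)-X(t))^2.\tag{4}$$

The entries of $W$ are $O(1/n)$. They vanish unless $|s-t|\le K'n$ and $s,t$ lie in an interval $I'$ of length $O(\ell)$. Thus

$$\langle e_n,Ae_{n'}\rangle=\frac1n\sum_{1\le u\le K'n}\frac{\sigma^2(u)}{\sigma(n)\sigma(n')}\sum_{t\in I'}w_{t,u}Z_u(t)^2,$$

with bounded deterministic weights. The terms with $u\le\delta n$ have total $L^1$ norm at most $C\delta\ell$. For the other $u$ and any $J$,

$$\mathbb E\Big|\sum_tw_{t,u}(Z_u(t)^2-1)\Big|\le C\ell\,\mathbb E(Z_u(0)^2-J)_++C\Big(\sum_{s,t\in I'}\big|\operatorname{cov}(Z_u(s)^2\wedge J,Z_u(t)^2\wedge J)\big|\Big)^{1/2}.$$

There are $o(\ell^2)$ pairs with $|s-t|\le\sqrt{\ell n}$. For the remaining pairs the covariance tends to zero uniformly, by (E). Letting $J\to\infty$ and $\delta\to0$, we may therefore replace every $Z_u(t)^2$ by 1 at a cost of $o(\ell)$. By (2), we may then replace $\sigma(\cdot)$ by $(\cdot)^H$. The result is $\mathbb E\langle e_n^\circ,Ae_{n'}^\circ\rangle$.

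The diagonal of $W$ does not enter (4), so the same argument applies to $W=Q_n$ with $\ell=N$. The mean of $\|e_n^\circ\|^2/N$ tends to $\mu(H)$ by Riemann summation. ∎

**Proposition B.3.** *Condition (S) implies (V). Assume (S), take admissible window sizes, and put $\Gamma^{ij}=(n_in_j)^{-1/2}\,\mathbb E\,e_{n_i}e_{n_j}^\top$. For $i\le j$,*

$$\|\Gamma^{ij}\|\le C(n_i/n_j)^{1/4},\qquad\|\Gamma^{ij}-\Gamma_H^{ij}\|\to0.\tag{5}$$

*Furthermore, $\mu(H)>0$, and $\Theta_N(H,G)$ is bounded, with diagonal entries bounded away from zero for large $N$. If $H_N\to H$ and $G_N\to G$, then $\|\Gamma_{H_N}^{ij}-\Gamma_H^{ij}\|\to0$ and $\Theta_N(H_N,G_N)-\Theta_N(H,G)\to0$.*

*Proof.* Put $g=f/|1-e^{\mathrm i\lambda}|^2$ and $c_H^{-1}=\int_{\mathbb R}|1-e^{\mathrm ix}|^2|x|^{-1-2H}dx$. Potter's bounds and dominated convergence give

$$\sigma^2(n)=\int|1-e^{\mathrm in\lambda}|^2g(\lambda)d\lambda\sim g(1/n)/(nc_H),$$

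which proves (V). Set $\psi_n=g/(n\sigma^2(n))$ and $[\psi]_n=\sup_{0<|\lambda|\le\pi}\min(1,n^4\lambda^4)|\psi(\lambda)|$. The index of $g$ lies in $(-3,-1)$. Potter's bounds and uniform convergence therefore give

$$\min(1,n^4\lambda^4)\psi_n(\lambda)\le C\min(|n\lambda|,|n\lambda|^{-1}),\qquad\big[\psi_n-c_H|n\lambda|^{-1-2H}\big]_n\to0.\tag{6}$$

Let $b$ lie in the range of $Q_n$, and write $\hat b(\lambda)=\sum_tb(t)e^{\mathrm it\lambda}$. In each window $b$ is orthogonal to affine functions. Its first and second cumulative sums therefore return to zero at the end of every window. The second cumulative sum $v$ thus satisfies $\|v\|\le n^2\|b\|$ and $|\hat b|\le\lambda^2|\hat v|$. Using Parseval's identity for $v$ on $|\lambda|\le1/n$, and for $b$ elsewhere, we obtain

$$\int|\hat b|^2|\psi|\le4\pi[\psi]_n\|b\|^2.\tag{7}$$

For $b=Q_{n_i}a$ and $b'=Q_{n_j}a'$, the spectral representation gives

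$$\langle a,\Gamma^{ij}a'\rangle=\int\hat b\,\overline{\hat b'}\sqrt{\psi_{n_i}\psi_{n_j}}.\tag{8}$$

Split the integral at $|\lambda|=(n_in_j)^{-1/2}$, and let $\theta=n_i/n_j$. On the inner part $|n_i\lambda|\le\theta^{1/2}$, and on the outer part $|n_j\lambda|^{-1}\le\theta^{1/2}$. Cauchy–Schwarz, (6) and (7) give the first bound in (5).

Fractional Gaussian noise satisfies (S), with

$$\psi_n^\circ(\lambda)=c_H\sum_{k\in\mathbb Z}|n(\lambda+2\pi k)|^{-1-2H}.\tag{9}$$

Hence $[\psi_n-\psi_n^\circ]_n\to0$. Replace the two factors under the root in (8) one at a time, using $|\sqrt\psi-\sqrt{\psi^\circ}|^2\le|\psi-\psi^\circ|$ and (7). This proves the second claim in (5). By (9), both statements in (6) also hold for fBm with exponent $H_N\to H$, which gives $\|\Gamma_{H_N}^{ij}-\Gamma_H^{ij}\|\to0$.

For the lower bounds, take $n=n_i=n_j$. Define $\Gamma_0$ by (8) with weight $\mathbf 1\{|n\lambda|\le1\}$. By (9), both $\Gamma_H^{ii}$ and $\Gamma_G^{ii}$ dominate $c\Gamma_0$ as quadratic forms. Let $b_k$ be the discrete orthonormal polynomial of degree $d+1$ in window $k$. Then $\langle b_k,\Gamma_0b_k\rangle\to\int_{-1}^1|\hat\chi|^2$, where $\chi$ is the corresponding Legendre polynomial on $[0,1]$. This limit is positive because $\hat\chi$ is a non-zero entire function. Consequently

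$$\operatorname{tr}\Gamma_H^{ii}\ge c'N/n,\qquad\operatorname{tr}(\Gamma_H^{ii}\Gamma_G^{ii})\ge c^2\operatorname{tr}\Gamma_0^2\ge c'N/n.$$

Since $\mu(H)=\lim(n/N)\operatorname{tr}\Gamma_H^{ii}$, both positivity claims follow.

Finally, $\Lambda_{ij}=N^{-1}\mathbb E\langle y_i^\circ,\Gamma_H^{ij}y_j^\circ\rangle$, and $\mathbb E\|y_i^\circ\|^2\le CN$ uniformly in $G$ by (3). The remaining claims follow from the operator estimates, the symmetry of $\Lambda$ in $H,G$, and the continuity of $\mu$. ∎

From now on, $\Gamma^{ij}$ refers to $Y_1$.

**Proposition B.4.** *Let $Y_1$ satisfy (S), and let $Y_2$ satisfy (V) and (E). Take admissible window sizes and $\ell/n_r\to\infty$. Uniformly over intervals $I$ of length at most $\ell$,*

$$\mathbb E\big|\langle\mathbf 1_Iy_i,\Gamma^{ij}\mathbf 1_Iy_j\rangle-\mathbb E\langle\mathbf 1_Iy_i^\circ,\Gamma_H^{ij}\mathbf 1_Iy_j^\circ\rangle\big|=o(\ell).$$

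*In particular, $N^{-1}\langle y_i,\Gamma^{ij}y_j\rangle-\Lambda_{ij}\to0$ in $L^1$.*

*Proof.* For separated scales both terms are $o(\ell)$ in $L^1$, by (5). For comparable scales, (5) lets us replace $\Gamma^{ij}$ by

$$\Gamma_H^{ij}(s,t)=-\tfrac12(n_in_j)^{-H-1/2}\sum_{u,v}Q_{n_i}(s,u)Q_{n_j}(t,v)|u-v|^{2H}.$$

When $|s-t|\ge4n_j$, expand $|u-v|^{2H}$ to third order about $s-t$. Each monomial has degree at most one in $u$ or in $v$, and is annihilated. Bounding the remainder, and bounding the other entries directly, gives

$$|\Gamma_H^{ij}(s,t)|\le Cn_j^{-1}(1+|s-t|/n_j)^{2H-4}.$$

Deleting the entries with $|s-t|>Kn_j$ changes the matrix by at most $CK^{2H-3}$ in operator norm. Apply Proposition B.2 to what remains, and let $K\to\infty$. ∎

**Proposition B.5.** *A linear series with (S) or (A) satisfies (V) and (E). Under (A),*

$$n|\gamma(n)|+\sum_{|t|\le n}|\gamma(t)|\le C\sigma^2(n)/n.\tag{10}$$

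*Proof.* Under (A), put $s(k)=\sum_{|t|\le k}\gamma(t)$, so that $\sigma^2(n)=\sum_{k=0}^{n-1}s(k)$. The limit of $s(k)$ lies in $(0,\infty]$. Otherwise $s(k)\le-2\sum_{t>k}\gamma(t)$, and $\sum t\gamma(t)=\infty$ would force $\sigma^2(n)\to-\infty$. Karamata's theorem now shows that $s$ is regularly varying with index $2H-1$, and that $\sigma^2(n)\sim ns(n)/(2H)$. This gives (V) and (10).

Write $X(n)=\sum_ka_k\varepsilon_k$. As in [17, Theorem 18.6.5],

$$\max_ka_k^2\le\sum_k|a_k^2-a_{k-1}^2|\le4\|c\|\sigma(n)=o(\sigma^2(n)).$$

Split each innovation into a bounded centred part and a remainder of small variance. The first part contributes a term bounded in $L^4$ to $Z_n(0)$, and the second a term uniformly small in $L^2$. This proves uniform integrability.

Next, $\operatorname{cov}(Z_n(0),Z_n(h))\to0$ as $n,h/n\to\infty$. Under (A), this follows from (10) and Potter's bounds. Under (S), the covariance is the Fourier transform at $h/n$ of the probability density $|1-e^{\mathrm ix}|^2\psi_n(x/n)\mathbf 1\{|x|\le\pi n\}$. These densities converge in $L^1$ by (6) and Scheffé's lemma, so the Riemann–Lebesgue lemma applies.

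Lindeberg's theorem now gives $(Z_n(0),Z_n(h))\Rightarrow\mathcal N(0,I_2)$, and (E) follows. ∎

## C Theory

Put $T_i=(Nn_i)^{-1/2}\langle x_i,y_i\rangle$. Then

$$R_{N,i}=(1+o(1))\,T_i\,\big(\|x_i\|^2/N\big)^{-1/2}\big(\|y_i\|^2/N\big)^{-1/2}.\tag{11}$$

When both series satisfy (V) and (E), Proposition B.2 reduces (1) to showing that $\operatorname{dist}(\mathcal L(T),\mathcal N(0,\Lambda))\to0$.

**Theorem C.1.** *Let $Y_1$ be linear and satisfy (S), and let the window sizes be admissible. Uniformly over deterministic $Y_2\in\mathbb R^N$ with $Q_{n_i}X_2\ne0$ for all $i$,*

$$\operatorname{dist}\big(\mathcal L(R_N),\ \mathcal N(0,\Theta_N(H\mid Y_2))\big)\to0.$$

*Now let $Y_2$ be any random sequence independent of $Y_1$, whose residual vectors are non-zero with probability tending to one. For $G\in(0,1)$, (1) holds if and only if $\Theta_N(H\mid Y_2)-\Theta_N(H,G)\to0$ in probability.*

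*Proof.* Take any sequence of deterministic $Y_2$. We have

$$R_{N,i}=(1+o(1))\,n_i^{-1/2}\langle u_i,x_i\rangle\,\big(\|x_i\|^2/N\big)^{-1/2}.$$

By Propositions B.5 and B.2, the last factor tends in probability to $\mu(H)^{-1/2}$.

Write $n_i^{-1/2}\langle u_i,x_i\rangle=\sum_k\beta_k\varepsilon_k$. Then $|\hat\beta|^2=2\pi|\hat u_i|^2\psi_{n_i}$. By (6) and (7), $\int|\hat\beta|^2\le C$, and the part of this integral over $|\lambda|>n_i^{-1/2}$ is at most $Cn_i^{-1/2}$. Cauchy–Schwarz on the two regions gives

$$\max_k|\beta_k|\le\frac1{2\pi}\int|\hat\beta|\le Cn_i^{-1/4}.$$

These $r$ linear forms have covariances $\langle u_i,\Gamma^{ij}u_j\rangle$. Lindeberg's theorem and (5) prove the first claim. Integrating over $Y_2$ proves sufficiency in the second.

For necessity, fix $v\in\mathbb R^r$. Put $W=\exp(-v^\top\Theta_N(H\mid Y_2)v/2)$, and define $w$ likewise from $\Theta_N(H,G)$. Comparing characteristic functions at $v$ and $\sqrt2v$ gives $\mathbb EW-w\to0$ and $\mathbb EW^2-w^2\to0$. Thus $W-w\to0$ in $L^2$. Since $w$ is bounded away from zero and $v$ is arbitrary, the claim follows. ∎

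**Theorem C.2 (main theorem).** *Let $Y_1,Y_2$ be independent series satisfying (V) and (E), with exponents $H,G\in(0,1)$. Let $Y_1$ satisfy (S). Suppose that $Y_1$ is linear or that $Y_2$ satisfies (P). Then (1) holds for every $d\ge1$ and all admissible window sizes.*

*Proof.* Propositions B.2–B.4 give $\Theta_N(H\mid Y_2)-\Theta_N(H,G)\to0$ in probability. If $Y_1$ is linear, Theorem C.1 finishes the proof.

Assume instead (P) for $Y_2$. Working on a product space, we may take its filtration to be independent of $Y_1$.

*Part I: a martingale approximation.* Fix an integer $m$; constants written $C$ do not depend on it. Split $\{1,\dots,N\}$ into blocks $I_b=((b-1)\ell,b\ell]\cap[1,N]$, where $\ell=\lceil\sqrt{Nn_r}\rceil$. For $t\in I_b$, put

$$\tilde y_i(t)=\Pi_{t,mn_i}\tau_m(y_i(t))\quad\text{if }[t-mn_i,t+mn_i]\subset[(b-1)\ell,b\ell],$$

and put $\tilde y_i(t)=0$ otherwise. Then $|\tilde y_i(t)|\le2m$ and $\|\tilde y_i(t)\|_2\le\|y_i(t)\|_2$. The proportion of discarded times tends to zero, so Proposition B.1 gives

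$$\limsup_NN^{-1}\mathbb E\|y_i-\tilde y_i\|^2\le\eta_m^2.\tag{12}$$

Define

$$D_b^i=(Nn_i)^{-1/2}\sum_{t\in I_b}x_i(t)\tilde y_i(t),\qquad\tilde T_i=\sum_bD_b^i.$$

Independence and (5) give

$$\mathbb E(T_i-\tilde T_i)^2=N^{-1}\mathbb E\langle y_i-\tilde y_i,\Gamma^{ii}(y_i-\tilde y_i)\rangle\le C\eta_m^2+o(1).\tag{13}$$

The $D_b^i$ are martingale differences for the $\sigma$-fields $\mathcal G_b$ generated by $Y_1$ and $\mathcal F_{b\ell}$.

For $s,t$ in the same block $I_b$, let $A^{ij}(s,t)=\mathbb E(\tilde y_i(s)\tilde y_j(t)\mid\mathcal F_{(b-1)\ell})$. Set $A^{ij}(s,t)=0$ for different blocks. The sum of conditional covariances is

$$V_{ij}:=\sum_b\mathbb E(D_b^iD_b^j\mid\mathcal G_{b-1})=\frac{\langle x_i,A^{ij}x_j\rangle}{N\sqrt{n_in_j}}.$$

The matrix $A^{ij}$ is independent of $Y_1$, and its entries are bounded by $4m^2$. They vanish when $|s-t|\ge m(n_i+n_j)$, because the two factors are then martingale increments over disjoint intervals. In particular, for $\mathcal G_{b-1}$-measurable coefficients $a(s)$,

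$$\mathbb E\Big[\Big(\sum_{s\in I_b}a(s)\tilde y_i(s)\Big)^2\Bigm|\mathcal G_{b-1}\Big]\le16m^3n_i\sum_{s\in I_b}a(s)^2.\tag{14}$$

*Part II: the Lindeberg condition.* Write $D_b^i=D_b'+D_b''$, where $D_b'$ has $\tau_K(x_i(t))$ in place of $x_i(t)$. By (14),

$$\sum_b\mathbb E(D_b'')^2\le16m^3\sup_t\mathbb E\big(x_i(t)-\tau_K(x_i(t))\big)^2.$$

This tends to zero as $K\to\infty$, uniformly in $N$, by Proposition B.1.

Split the sum defining $D_b'$ into its $2mn_i$ residue classes modulo $2mn_i$. Given $Y_1$, each class is a sum of at most $\ell/(2mn_i)$ non-zero martingale differences, each bounded by $2mK$. The inequalities of Burkholder and Minkowski give $\|D_b'\|_4\le C_{m,K}\sqrt{\ell/N}$. Hence $\sum_b\mathbb E(D_b')^4\to0$. Since

$$(D_b^i)^2\mathbf 1\{|D_b^i|>\epsilon\}\le16\epsilon^{-2}(D_b')^4+4(D_b'')^2,$$

the Lindeberg condition holds for each fixed $m$.

*Part III: the conditional covariances.* We claim that

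$$\limsup_N\mathbb E|V_{ij}-\Lambda_{ij}|\le C\eta_m.\tag{15}$$

Suppose first that $n_i/n_j\to0$. For $t\in I_b$,

$$\sum_sA^{ij}(s,t)^2=\mathbb E\Big[\tilde y_j(t)\sum_sA^{ij}(s,t)\tilde y_i(s)\Bigm|\mathcal G_{b-1}\Big].$$

Conditional Cauchy–Schwarz and (14) give $\sum_sA^{ij}(s,t)^2\le64m^5n_i$. By independence and (5), it follows that $\|\sum_sA^{ij}(s,t)x_i(s)\|_2\le C_mn_i$. Multiplying by $x_j(t)$ and summing over $t$ yields

$$\mathbb E|V_{ij}|\le C_m\sqrt{n_i/n_j}\to0.$$

Also $\Lambda_{ij}\to0$, by (5) applied to fBm. This proves (15) for separated scales.

Now let the scales be comparable. Condition on $\mathcal F_\infty$ and apply Proposition B.2 to $Y_1$, on the whole sample, with the matrix $A^{ij}/\sqrt{n_in_j}$. By the uniformity in that proposition, $V_{ij}$ is within $o(1)$ in $L^1$ of

$$\mathbb E(V_{ij}\mid\mathcal F_\infty)=\frac1N\sum_b\mathbb E\big(\langle\mathbf 1_{I_b}\tilde y_i,\Gamma^{ij}\mathbf 1_{I_b}\tilde y_j\rangle\bigm|\mathcal F_{(b-1)\ell}\big).$$

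By (5), (12) and Cauchy–Schwarz, removing the tildes costs at most $C\eta_m+o(1)$ in $L^1$. By Proposition B.4, each resulting inner product is within $o(\ell)$ in $L^1$ of a constant. So is its conditional expectation.

Thus $V_{ij}$ is within $C\eta_m+o(1)$ of a constant, and within twice that distance of its own mean. By (13) and Proposition B.4, this mean is

$$\mathbb E\tilde T_i\tilde T_j=\mathbb ET_iT_j+O(\eta_m)+o(1)=\Lambda_{ij}+O(\eta_m)+o(1).$$

This proves (15).

*Part IV: the limit.* Pass to a subsequence along which $\Lambda$ converges. Let $m=m_N\to\infty$ so slowly that $T-\tilde T\to0$ in $L^2$, $V-\Lambda\to0$ in $L^1$, and the Lindeberg condition still holds.

The martingale central limit theorem states that the row sums of a martingale difference array converge to $\mathcal N(0,v)$ if the Lindeberg condition holds and the summed conditional variances converge in probability to a constant $v$ [14, Corollary 3.1 and the accompanying remarks]. Apply it to each linear combination of the $\tilde T_i$, and use (11). ∎

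The value $3/2$ in the next theorem is the familiar threshold for undetrended cross-covariances; compare [10]. It is also known that power laws in time need not give power laws in frequency [18]. The theorem shows that, under (A) alone, no degree of detrending moves this threshold.

**Theorem C.3.** *Let $H,G\in[1/2,1)$ and $d\ge1$, and fix admissible window sizes.*

*(a) If $H+G<3/2$, then (1) holds for every independent pair of linear series satisfying (A) with these exponents.*

*(b) If $H+G\ge3/2$, there is such a pair, with both series Gaussian, for which $|R_{N,1}|\to\infty$ in probability along a subsequence.*

*Proof of (a).* Conditions (V) and (E) hold by Proposition B.5. Choose $0<2\delta<3/2-H-G$, and let $\theta=n_i/n_j\le1$. By (3), $\sigma_1(n_i)x_i(s)$ is a sum of $Y_1$ over one window, with bounded weights. Hence (10) and Potter's bounds give

$$|\operatorname{cov}(x_i(s),x_j(t))|\le C\theta^{1-H-\delta}(1+|s-t|/n_j)^{2H-2+\delta}.\tag{16}$$

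The corresponding bounds hold for $Y_2$ and for fBm. Now

$$\mathbb ET_iT_j=\frac1{N\sqrt{n_in_j}}\sum_{s,t}\operatorname{cov}(x_i(s),x_j(t))\operatorname{cov}(y_i(s),y_j(t)).$$

For $K\ge0$, the terms with $|s-t|\ge Kn_j$ contribute at most

$$C\theta^{3/2-H-G-2\delta}(1+K)^{2H+2G-3+2\delta}.$$

For separated scales, taking $K=0$ shows that $\mathbb ET_iT_j$ and $\Lambda_{ij}$ both tend to zero. For comparable scales, (4) and (2) show that each covariance differs from its fBm counterpart by $o(1)$, uniformly on $|s-t|\le Kn_j$. Letting $K\to\infty$, we again obtain $\mathbb ET_iT_j-\Lambda_{ij}\to0$.

Write $T_i=\langle\varepsilon,B_i\varepsilon'\rangle$ in terms of the two innovation sequences. Bounding row sums by (16),

$$\|B_i\|^2\le\frac{\|\mathbb Ex_ix_i^\top\|\,\|\mathbb Ey_iy_i^\top\|}{Nn_i}\le C(N/n_i)^{2H+2G-3+2\delta}\to0.$$

Any fixed linear combination $B$ of the $B_i$ thus has $\|B\|\to0$ and $\|B\|_F=O(1)$.

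Normality now follows from a standard argument (compare [19]). Replacing the innovations by bounded standardised variables at $L^2$ distance $\eta$ changes $\langle\varepsilon,B\varepsilon'\rangle$ by at most $2\eta\|B\|_F$ in $L^2$. We may therefore assume that they are bounded. For $\beta=B\varepsilon'$ we then have $\mathbb E\|\beta\|^2=\|B\|_F^2$ and

$$\operatorname{var}\|\beta\|^2+\mathbb E\sum_k\beta_k^4\le C\|B\|^2\|B\|_F^2\to0.$$

Lyapunov's theorem, applied conditionally on $\varepsilon'$, completes the proof. ∎

*Proof of (b).* Here $H,G>1/2$. Choose increasing $N_k$ so that, at $N=N_k$, the numbers $n=n_1$ and $M=[N/n]$ satisfy $\log M\ge k^5$. For each $k$ put

$$\phi_H(x)=(1+x^2)^{H-1}e^{-x^2/M^2}.$$

This is a mixture of Gaussian functions, and so is positive definite. Uniformly in $k$, it satisfies $|\phi_H^{(a)}(x)|\le C(1+|x|)^{2H-2-a}$ for $a=0,1,2$.

Let $\zeta_k$ be independent centred stationary Gaussian sequences with covariances

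$$k^{-2}n^{2H}\cos(2\pi t/n)\,\phi_H(t/n).$$

Let $Y_1(t)$ be the sum of $\sum_k(\zeta_k(t)-\zeta_k(t-1))$ and an independent standard fractional Gaussian noise with exponent $H$.

Taking second differences, the covariance of the $k$-th summand is bounded in absolute value by

$$Ck^{-2}(n+|t|)^{2H-2}\le Ck^{-2}(1+|t|)^{2H-2}.$$

For fixed $k$ it decays faster than any power. The sum therefore converges in $L^2$, and dominated convergence gives $\gamma_1(t)\sim H(2H-1)t^{2H-2}$. In particular, $\sigma_1^2(u)\sim u^{2H}$. Each summand has a spectral density, so the Gaussian series $Y_1$ has one and is linear. Construct $Y_2$ independently in the same way, with exponent $G$.

The contributions to $T_1$ of different pairs of summands are uncorrelated. At $N=N_k$ we retain only the pair with both indices equal to $k$. Let $Q$ be the residual projection in one window, and let $W(s,t)=\cos(2\pi(s-t)/n)$ for $1\le s,t\le n$. The covariance matrix of $\zeta_k$ between windows at lag $h$ is

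$$k^{-2}n^{2H}\big(\phi_H(h)W+E_h\big),\qquad\|E_h\|_F\le Cn(1+|h|)^{2H-3}.$$

We have $\|W\|_F\le n$. Also $W\succeq ww^\top$ for $w(t)=\cos(2\pi t/n)$. Since the cosine is not a polynomial, $\|QWQ\|_F\ge\|Qw\|^2\ge cn$ for large $n$. It follows that

$$\mathbb ET_1^2\ge\frac{k^{-4}n^{2H+2G+2}}{Nn\,\sigma_1^2(n)\sigma_2^2(n)}\sum_{|h|<M}(M-|h|)\Big(c^2\phi_H(h)\phi_G(h)-C(1+|h|)^{2H+2G-5}\Big).$$

The negative terms are summable in $h$, while $\phi_H(h)\phi_G(h)\ge c'/(1+|h|)$ for $|h|\le M$. Thus $\mathbb ET_1^2\ge c''k^{-4}\log M\to\infty$.

Every polynomial $T$ of degree two in Gaussian variables satisfies $\Pr(|T|\le\epsilon\|T\|_2)\le C\sqrt\epsilon$, with $C$ absolute, provided $\|T\|_2>0$ [20, Theorem 8]. Hence $|T_1|\to\infty$ in probability along $N_k$. The denominators in (11) are bounded in probability, which proves the claim. ∎

**Proposition C.4.** *Under the hypotheses of Theorem C.2 or Theorem C.3(a), $\Pr(\hat p\le a)\to a$ for all $a\in(0,1)$ and $1\le\kappa\le r$. The same holds under those of Theorem C.1 with $\widehat\Theta=\Theta_N(\widehat H\mid Y_2)$, provided the diagonal entries of $\Theta_N(H\mid Y_2)$ are bounded away from zero in probability.*

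*Proof.* Proposition B.2 and (V) show that $\widehat H$ and $\widehat G$ are consistent. Take a subsequence on which $\Theta_N(H,G)$ converges. By Proposition B.3, the limit has positive diagonal, and $\widehat\Theta$ has the same limit in probability. Hence $\mathcal T_\kappa(z)\Rightarrow\mathcal T_\kappa(\zeta)$, where $\zeta$ has the limiting correlation matrix.

The variable $\mathcal T_\kappa(\zeta)$ always equals one of the $\pm\zeta_i$, so its law has no atoms. By Pólya's theorem, the distribution function used to compute $\hat p$ converges uniformly, in probability, to that of $\mathcal T_\kappa(\zeta)$. The probability integral transform gives the first claim.

For the second, apply the same argument along any sequence of deterministic $Y_2$ whose diagonal entries are at least $c>0$. This gives uniformity over such $Y_2$. Integrate over $Y_2$ and let $c\to0$. ∎

**Proposition C.5.** *Assume the hypotheses of Theorem C.2 with $H,G>1/2$. Let $(U_1,U_2)$ be independent of $(Y_1,Y_2)$, where $U_1,U_2$ are series with bounded spectral densities and arbitrary mutual dependence. Then (1) holds for $(Y_1+U_1,Y_2+U_2)$ if*

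$$\frac{Nn_i}{\sigma_1^2(n_i)\sigma_2^2(n_i)}\to0\quad\text{for all }i.$$

*This condition is necessary when $U_1=U_2$ is standard Gaussian white noise. For pure power laws it reads $N=o(n_1^{2H+2G-1})$.*

*Proof.* Fix $n=n_i$. Let $v_j$ be the residual vector of the partial sums of $U_j$, divided by $\sigma_j(n)$. By (3), $\mathbb E\|v_j\|^2\le CNn/\sigma_j^2(n)=o(N)$, so the denominators in (11) keep their limits.

By (7) with $\psi=\lambda^{-2}$, we have $\|\mathbb Ev_jv_j^\top\|\le Cn^2/\sigma_j^2(n)=o(n)$. The terms $(Nn)^{-1/2}\langle v_1,y_i\rangle$ and $(Nn)^{-1/2}\langle x_i,v_2\rangle$ therefore tend to zero in $L^2$.

The remaining term $(Nn)^{-1/2}\langle v_1,v_2\rangle$ has $L^1$ norm at most $C\sqrt{Nn}/(\sigma_1(n)\sigma_2(n))$. This proves sufficiency. For common white noise, Proposition B.2 shows that it equals $(\mu(1/2)+o_P(1))\sqrt{Nn}/(\sigma_1(n)\sigma_2(n))$. This proves necessity. ∎

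## D Checking the assumptions for non-linear series

**Proposition D.1.** *The claims (b)–(e) of Section 3 hold.*

*Proof.* Let $Y(t)=\Phi((\varepsilon_{t+k})_k)$ with i.i.d. random elements $\varepsilon_k$. Suppose that the $Z_n(0)^2$ are uniformly integrable and that

$$\lim_{m\to\infty}\limsup_{n\to\infty}\big\|Z_n(0)-\mathbb E(Z_n(0)\mid\varepsilon_k,\ |k|\le mn)\big\|_2=0.\tag{17}$$

Translates of these conditional expectations at distance greater than $2mn$ are independent. Since $z\mapsto z^2\wedge K$ is bounded and Lipschitz, (E) follows. For the filtration of the innovations, the translate by $t$ is fixed by $\Pi_{t,h}$ when $h>mn$, so (P) follows. We use this criterion for (b)–(d).

**(b)** Let $f$ now be the spectral density of $\xi$. The Hermite expansion shows that $Y$ has spectral density $\sum_{k\ge q}b_kf^{*k}$, where $b_k\ge0$, $b_q>0$ and $\sum b_k<\infty$.

We recall the behaviour of these convolutions; compare [21]. Each is bounded outside neighbourhoods of zero. By induction and rescaling of the convolution integral, $f^{*k}$ is asymptotic at zero to a positive multiple of $|\lambda|^{k\alpha-1}$ if $k\alpha<1$, and of $\log(1/|\lambda|)$ if $k\alpha=1$.

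For the first $k$ with $k\alpha>1$, it follows that $f\in L^p$ and $f^{*(k-1)}\in L^{p'}$ for some conjugate $p,p'\in(1,\infty)$. Further convolution with $f$ does not increase the $L^{p'}$ norm. The functions $f^{*k}$ with $k\alpha>1$ are thus continuous and uniformly bounded. They are positive at zero by induction.

This proves (S). It also gives $\sigma^2(n)\ge c'n$, and $n=o(\sigma^2(n))$ if $q\alpha\le1$.

For large $K$, the chaoses of order above $K$ contribute at most $C\sum_{k>K}b_k$ to $\mathbb EZ_n(0)^2$. The others are bounded in $L^4$ by hypercontractivity. This gives uniform integrability, and reduces (17) to a single chaos of order $k$ with $b_k>0$.

Write $\xi(t)=\sum_ja_{t-j}\varepsilon_j$, with Gaussian innovations and $(2\pi)^{-1/2}\hat a=\sqrt f$. Up to a constant, the $k$-th chaos of $X(n)$ has kernel $\sum_{t=1}^na_{t-\cdot}^{\otimes k}$. Conditioning as in (17) restricts this kernel to $[-mn,mn]^k$. By symmetry, the squared error is at most a constant times the squared norm of the part whose first index lies outside $[-mn,mn]$.

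That part is unchanged if, in the first factor, we subtract from $a$ a sequence supported on $[-(m-1)n,(m-1)n]$. By Parseval's identity, the squared error is therefore at most

$$C_k\int|\sqrt f-\chi|^2w_n,\qquad w_n=\Big|\sum_{t=1}^ne^{\mathrm it\lambda}\Big|^2*f^{*(k-1)},$$

for every trigonometric polynomial $\chi$ of degree at most $(m-1)n$. Here $f^{*0}$ is the unit mass at zero. Note that $\int w_n=2\pi n$ and $\int fw_n\le\sigma^2(n)/b_k$.

If $k\alpha>1$, then $\|w_n\|_{p'}\le Cn$, and the integral is at most $Cn\|\sqrt f-\chi\|_{2p}^2$. Trigonometric polynomials are dense in $L^{2p}$, so (17) follows.

If $k\alpha\le1$, put $h_0=\sqrt c\,|\lambda|^{(\alpha-1)/2}$. For every $\eta>0$ we have $|\sqrt f-h_0|^2\le\eta f+C_\eta$. Hence $\int|\sqrt f-h_0|^2w_n=o(\sigma^2(n))$.

The Fourier coefficients of $h_0$ are $O(|j|^{-(1+\alpha)/2})$. Its partial Fourier sum $\chi$ of degree $(m-1)n$ thus satisfies $\|h_0-\chi\|_2^2\le C(mn)^{-\alpha}$ for $m\ge2$. Splitting $f^{*(k-1)}$ at $|\lambda|=1/n$ gives $\|w_n\|_\infty\le Cn^{2-(k-1)\alpha}$. Consequently

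$$\int|h_0-\chi|^2w_n\le Cm^{-\alpha}n^{2-k\alpha}\le Cm^{-\alpha}\sigma^2(n),$$

which proves (17).

**(c)** The Hermite process of order $q$ and exponent $H\in(1/2,1)$ is the $q$-fold Wiener integral of

$$K_t(z)=c\int_0^t\prod_{l=1}^q(s-z_l)_+^{-1/2-(1-H)/q}\,ds.$$

It has the covariance of fBm, so (S) holds. Take $\varepsilon_k$ to be the Brownian increment path on $[k-1,k]$. By scaling, the law of $Z_n(0)$ does not depend on $n$. The error in (17) is at most a constant times the $L^2$ norm of $K_1$ outside $[-m,m]^q$, which tends to zero.

**(d)** Put $\Delta_k=\sum_{t=1}^n\delta_{t-k}$. The inequalities of Burkholder and Efron–Stein give

$$\|X(n)\|_p^2\le C\sum_k\Delta_k^2,\qquad\big\|X(n)-\mathbb E(X(n)\mid\varepsilon_k,|k|\le mn)\big\|_2^2\le\sum_{|k|>mn}\Delta_k^2.$$

In the first case, Karamata's theorem gives $\Delta_k\le C\sigma(n)/\sqrt n$ for $|k|\le2n$. For $m\ge2$ it also gives

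$$\sum_{|k|>mn}\Delta_k^2\le C\sigma^2(mn)/m^2\sim Cm^{2H-2}\sigma^2(n).$$

In the second case, the full sum is at most $Cn$, and the tail is at most $Cn\sum_{|k|>(m-1)n}\delta_k$. In both cases $Z_n(0)$ is bounded in $L^p$ and (17) holds.

**(e)** Let $\alpha(h)\to0$ be the mixing coefficients. The covariance in (E) is at most $4K^2\alpha(h-n)$ in absolute value.

For (P), use the natural filtration and put $W=\tau_K(Z_n(h))-\mathbb E\tau_K(Z_n(h))$. Then

$$\|\mathbb E(W\mid\mathcal F_0)\|_2^2=\operatorname{cov}\big(W,\mathbb E(W\mid\mathcal F_0)\big)\le16K^2\alpha(h).$$

By uniform integrability, $\|Z_n(h)-W\|_2\to0$ as $K\to\infty$, uniformly in $n$ and $h$. This proves (P). ∎
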